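# Identifying Causal Mediation Effects under Nonparametric, Participant-Specific Confounding

Claude

*Autonomous unpublished manuscript*

**Summary**. Randomizing a treatment does not identify its direct and indirect effects when the mediator and outcome share unmeasured causes. Zhao and Luo showed that repeated trials on many participants can reveal such confounding, in a linear Gaussian model with a common error correlation and independent random coefficients. We study the problem without linearity, normality, common confounding or independence. A continuous mediator and a continuous outcome are each increasing in a scalar disturbance. Every participant has their own mediator distribution, outcome function and smooth copula of the disturbances. The last two obey uniform local bounds and may depend on the first in a locally Lipschitz way, for example in Wasserstein distance. With unboundedly many trials per participant, we prove that the population law of the participants' causal models is identified *if and only if* the percentile of a mediator value is nowhere a Lipschitz function of the mediator distribution. This condition involves only observables. It holds under arbitrarily small nonparametric variation in shape, and it fails for normal mediators. We extend the sufficiency part to several mediators in a known order, and give a consistent estimator over compact classes. For additive outcomes and a random-splitting mediator distribution, we determine the minimax rate for the average indirect effect.

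*Keywords*: Control function; Copula; Identifiability; Multilevel model; Unmeasured confounding

## 1. Introduction

Many experiments ask how much of a treatment effect passes through an intermediate variable. The usual answers (Baron and Kenny, 1986; Imai et al., 2010) are causal only if nothing unmeasured affects both that mediator and the outcome. Randomizing the treatment gives no protection against this confounding, so its strength is normally varied in a sensitivity analysis.

Zhao and Luo (2014, 2023) proposed to estimate it instead. In their imaging experiment, each participant receives many randomized stimuli, and spontaneous brain activity drives both the mediator region and the outcome region. One participant's data say nothing about the resulting error correlation $\delta$, but variation between participants identifies it. Their argument uses linear equations, Gaussian errors, a single $\delta$ and a diagonal covariance for the random coefficients. They leave random $\delta$, other distributions and nonlinear equations to future work. Behind these is one question: does the information come from the multilevel design, or from the parametric model?

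Other strategies restrict the outcome equation or its heterogeneity. Site-by-treatment instruments and their relatives use linear decompositions with zero-covariance conditions (Reardon and Raudenbush, 2013; Kolesár et al., 2015; Fu, 2024). Sun and Ye (2023) use heteroskedasticity in a partially linear model, and Tian and Zhi (2026) bound a linear coefficient using shifts in the first-stage error distribution. The closest nonparametric results use the first-stage percentile as a control variable and need an excluded, exogenous instrument. They also need additivity (Newey et al., 1999), large support (Imbens and Newey, 2009), one monotone structural function for the whole population (Chesher, 2003; Torgovitsky, 2015; D'Haultfœuille and Février, 2015), or a restricted copula (Chernozhukov et al., 2024). We borrow this control variable, and the idea of following level sets of the outcome disturbance. The participant label is not such an instrument, however, because it changes the outcome function and the confounding as well as the mediator.

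For grouped data, conditioning on features of the group's treatment distribution handles group-level confounders (Altonji and Matzkin, 2005; Arkhangelsky and Imbens, 2024; see also Weinstein and Blei, 2024). Within-group confounding can be detected if mechanisms vary independently (Karlsson and Krijthe, 2023). The variation we use is also familiar in education research, where differences in the shape of classroom score distributions separate a pupil's rank from the pupil's score (Murphy and Weinhardt, 2020).

We make three contributions. First, for monotone structural equations that depend on the mediator distribution in a locally Lipschitz way, we give a necessary and sufficient condition for identification (Theorem 2). Under it, the whole between-participant distribution of the confounding and of the natural effects is identified. No excluded instrument, large support or independence of mechanisms is needed. No fixed number of trials suffices in general (Theorem 3), so the result cannot be obtained from a pooled control-variable regression. Second, under analogous conditions for ordered mediators, we identify the distribution of all path-specific effects (Theorem 4). Third, we prove consistency over compact classes (Theorem 5) and find the minimax rate in an additive submodel (Theorem 6).

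Section 2 sets out the model and Section 3 states the results. Section 4 applies them to linear outcomes with correlated errors, and Section 5 discusses limitations. Proofs are in Section A.

## 2. Model

Participants $i=1,\dots,N$ are independent and identically distributed. Each trial records a treatment $Z\in\{0,1\}$, a mediator $M$ in an open interval $\mathcal M$, and a real outcome $R$. For data with sessions nested in participants, the identification results apply to the law of one session.

### *2.1. First-level model*

Omitting the index $i$, a trial follows

$$M=F_Z^{-1}(U),\qquad V=b(Z,U,E),\qquad R=g(Z,M,V), \tag{1}$$

where $U$ is uniform on $(0,1)$ and $E$ is standard normal. The pair $F=(F_0,F_1)$ gives the participant's mediator distribution in each arm. The function $b$ gives the conditional quantiles of the outcome disturbance $V$ given the mediator disturbance $U$. It therefore encodes their copula, that is, the unmeasured confounding.

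With $\Phi$ the standard normal distribution function, the model of Zhao and Luo has $F_z=\mathcal N(Az,\sigma_1^2)$ and

$$g=Cz+Bm+v,\qquad b=\sigma_2\{\delta\,\Phi^{-1}(u)+(1-\delta^2)^{1/2}e\}. \tag{2}$$

#### 2.1.1. *Assumptions and causal interpretation*

- (A1) $Z$, $U$ and $E$ are mutually independent, independent across trials, and independent of $(F,g,b)$. The probability $\mathbb P(Z=1)$ is a constant in $(0,1)$.
- (A2) Each $F_z$ is an increasing homeomorphism of $\mathcal M$ onto $(0,1)$. The functions $g,b$ and the partial derivatives $g_v,b_u,b_e$ are continuous. Moreover $g_v>0$, $b_e>0$, and $b(z,u,\cdot)$ maps $\mathbb R$ onto $\mathbb R$.

We read (1) as structural. Writing

$$Q(z,m,u,e)=g\{z,m,b(z,u,e)\},$$

the potential outcomes are $M(z)=F_z^{-1}(U)$ and $R(z,m)=Q(z,m,U,E)$. Thus, as in the linear model, a trial keeps its mediator rank when $z$ changes and its outcome rank when $m$ changes.

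We call $(F,Q)$ the participant's *causal model*. It determines the copula of $(U,V)$ in each arm. When the means exist, it also determines the participant's natural indirect and direct effects,

$$\mathbb E_{U,E}\{R(1,M(1))-R(1,M(0))\},\qquad \mathbb E_{U,E}\{R(1,M(0))-R(0,M(0))\}.$$

### *2.2. Higher-level model*

Let $F_i\sim\pi$ and $\omega_i\sim\nu$ be independent, and put

$$g_i=g(F_i,\omega_i;\cdot),\qquad b_i=b(F_i,\omega_i;\cdot). \tag{3}$$

The random effect $\omega_i$ may be infinite-dimensional, and the maps and laws in (3) are unknown. Any joint law of $(F_i,g_i,b_i)$ can be written this way. Our restriction concerns how sensitively $g$ and $b$ depend on $F$.

Fix a Borel set $\mathcal A$ of pairs $F$ and a measurable separable metric $\rho$ on it, such that for every compact $K\subset\mathcal M$,

$$\sum_z\int_K|F_z-F_z'|\,dm\le C_K\,\rho(F,F'). \tag{4}$$

The main example is the Wasserstein distance $W_1(F,F')=\sum_z\int|F_z-F'_z|\,dm$ on all pairs that satisfy (A2) and have finite means. Let $\mathcal F$ be the support of $\pi$ in $(\mathcal A,\rho)$.

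Consider a function $\psi(F,\omega;x,t)$ that is measurable in $\omega$ and continuous in $(x,t)$. Call it *regular* if, for each $F^\circ\in\mathcal F$ and each compact set $K$ of values of $(x,t)$, there are a neighbourhood of $F^\circ$ and a constant $L$ such that

$$|\psi(F,\omega;x,t)-\psi(F',\omega;x,t')|\le L\{\rho(F,F')+|t-t'|\}$$

for all $F,F'$ in the neighbourhood, all $(x,t),(x,t')\in K$ and all $\omega$. Call it *bounded regular* if also $|\psi|\le L$ there. We take $x=(z,m)$, with $t=v$ for $g$ and $t=(u,e)$ for $b$.

- (A3) $g$ is regular, and $g_v$, $b$ and $b_u$ are bounded regular.

If $(g_i,b_i)$ is independent of $F_i$, (A3) is only a smoothness condition. In general it lets the outcome function and the confounding vary with the mean of the mediator, and with infinitely many other Lipschitz features of its distribution.

The last condition concerns only the observable law $\pi$.

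- (A4) There are no arm $z$, nonempty open set $O\subset\mathcal F$, nonempty open interval $I\subset\mathcal M$ and constant $L$ such that

$$|F_z(m)-F_z'(m)|\le L\,\rho(F,F')\quad\text{for all }F,F'\in O,\ m\in I. \tag{5}$$

In words, two participants can differ much more in the percentile of a given mediator value than in their mediator distributions as a whole.

## 3. Method

Let $P_i$ be the distribution of $(Z,M,R)$ for participant $i$. The *observed law* is the law of the random measure $P_i$. It is what the data reveal as the numbers of participants and trials grow.

### *3.1. Method for the first-level model*

The conditional $\Phi(e)$-quantile of $R$ given $(Z,M)=(z,m)$ is

$$H(z,m,e)=Q\{z,m,F_z(m),e\}.$$

Knowing $P_i$ is equivalent to knowing $(F,H)$. So one participant reveals $Q$ only where $u=F_z(m)$, whereas natural effects involve $u=F_{1-z}(m)$. The next statement is the counterpart of the flat profile likelihood found by Zhao and Luo.

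THEOREM 1. *Assume (A1)–(A2). For every $\tilde b$ satisfying (A2), there is a $\tilde g$ satisfying (A2) such that $(F,\tilde g,\tilde b)$ and $(F,g,b)$ give the same distribution of $(Z,M,R)$.*

Indeed, set $\tilde g(z,m,v)=H(z,m,e)$, where $e$ solves $\tilde b\{z,F_z(m),e\}=v$.

### *3.2. Method for the two-level model*

Our main result determines exactly when the second level removes this ambiguity.

THEOREM 2. *Fix $\rho$ and $\pi$, and consider models (1) and (3) satisfying (A1)–(A3).*

*(a) If (A4) holds, any two models with the same observed law have the same law of $(F,Q)$. In particular, the joint distribution across participants of the confounding copulas and the natural direct and indirect effects is identified.*

*(b) If (A4) fails, then for every model there is another with the same observed law in which, for some $(z,m)$, the population law of $R(z,m)$ is different.*

Part (a) is easiest to see for additive $g$. The average regression curve among participants with mediator distribution $F$ then has the form $\bar a(F;m)+\bar\lambda\{F;F_z(m)\}$. The first term is causal and the second is confounding. Under (A4), we can move $F_z(m)$ by much more than we move $F$, which isolates the slope of $\bar\lambda$.

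Without additivity, average slopes are not enough. We identify all mixed moments of the slopes with one another and with $H$. Moment-by-moment arguments are classical for random coefficients (Beran and Hall, 1992). The step that makes one work here is that integrating a slope over $m$ makes it Lipschitz in $F$ again, so the comparison can be repeated indefinitely.

PROPOSITION 1. *Let $\rho=W_1$.*

*(a) (A4) holds if $F=(1-\varepsilon)F^\circ+\varepsilon\tilde F$, where $0<\varepsilon\le1$, $F^\circ$ is any random element of $\mathcal A$, and $\tilde F$ is independent of $F^\circ$ with full support.*

*(b) (A4) holds if $\mathcal M=(0,1)$, $\mathcal F$ is convex, and the span of $\mathcal F-\mathcal F$ is uniformly dense in the pairs of continuous functions vanishing at $0$ and $1$.*

*(c) (A4) fails if every $F_z$ is normal.*

Hence the variation between participants may be arbitrarily small, and by (b) their densities may be arbitrarily smooth. The metric matters: under the supremum distance, (A4) always fails.

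#### 3.2.1. *The number of trials*

THEOREM 3. *Let $\rho=W_1$. For every $n$ there are two models satisfying (A1)–(A4), with $(g_i,b_i)$ independent of $F_i$, that give the same joint law to $F_i$ and $n$ trials but have different average natural indirect effects.*

With $n=1$, this shows that even the conditional law of $R$ given $(Z,M,F_i)$ is insufficient. Identification uses dependence between trials of arbitrarily high order.

### *3.3. Method for several mediators*

Let $X_1,\dots,X_p$ be real variables in a known causal order, with $X_p$ the outcome. Each participant follows

$$V_k=b_k(V_1,\dots,V_{k-1},E_k),\qquad X_k=g_k(Z,X_1,\dots,X_{k-1},V_k). \tag{6}$$

The $E_k$ are independent standard normals, and they replace $(U,E)$ in (A1). We normalize each $V_k$ to be standard normal. Their copula is nonparametric and participant-specific, so every pair of variables may be confounded.

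Let $h_k(z,x_1,\dots,x_k)$ be the inverse of $g_k$ in its last argument, and let $h^{(k)}=(h_1,\dots,h_k)$. For $k<p$, suppose that $h^{(k)}$ lies in a fixed Borel set of continuous maps with a measurable separable metric $\rho_k$. We require that $h(x)$ be jointly continuous in $(h,x)$, and that $\rho_k$ dominate local $L^1$ distances as in (4). Let $\mathcal H_k$ be the support of $h^{(k)}$, and let $\mathcal X_k=\{0,1\}\times\mathbb R^k$.

- (A2′) Each $g_k$ and $\partial_vg_k$ is continuous, and each $b_k$ is continuously differentiable. In their last arguments, $g_k$ and $b_k$ have positive derivatives and map $\mathbb R$ onto $\mathbb R$.
- (A3′) For each $k<p$, all $b_l$, and all $g_l$ with $l>k$, are functions of $h^{(k)}$ and an independent $\omega_k$. As such, these $g_l$ are regular, while all $b_l$, the $h_l$ with $k<l<p$, $\partial_vg_{k+1}$ and $\nabla_ub_{k+1}$ are bounded regular. Here $u$ denotes the first $k$ arguments of $b_{k+1}$.
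- (A4′) For all $j\le k<p$, every $\varepsilon>0$ and every nonempty open $O\subset\mathcal H_k\times\mathcal X_k$, there are $(h,x),(h',x)\in O$ with

$$\rho_k(h,h')+\sum_{l\ne j}|h_l(x)-h_l'(x)|<\varepsilon\,|h_j(x)-h_j'(x)|. \tag{7}$$

THEOREM 4. *Among models (6) satisfying (A1) and (A2′)–(A4′), the observed law determines the joint law of $(g_1,b_1,\dots,g_p,b_p)$. It therefore determines the distribution across participants of every path-specific effect.*

This includes paths with a recanting witness. Without structure such as monotonicity, their effects are unidentified even when there is no confounding (Avin et al., 2005).

### *3.4. Estimation*

#### 3.4.1. *A minimum distance estimator*

Suppose each participant has $n$ trials, with empirical distribution $\hat P_i$. Let $\hat{\mathcal L}$ be the empirical law of $\hat P_1,\dots,\hat P_N$, and let $\mathcal L(\pi,\nu)$ be the observed law under (3). Choose $(\hat\pi,\hat\nu)$ to minimize the Prokhorov distance between $\mathcal L(\pi,\nu)$ and $\hat{\mathcal L}$.

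THEOREM 5. *Assume (A1). Suppose that $\mathcal A$ and the range $\Omega$ of $\omega$ are known compact metric spaces. Suppose that the maps in (3) are known, are jointly continuous in all arguments, and satisfy (A2)–(A3) on $\mathcal A\times\Omega$. If the true $\pi$ satisfies (A4), the law of $(F,Q)$ under $(\hat\pi,\hat\nu)$ converges weakly in probability to the true law as $N,n\to\infty$ at any relative rate.*

Functions here carry the topology of locally uniform convergence. The setting is nonparametric: $\Omega$ may itself be a compact class of maps $F\mapsto(g,b)$ with common constants in (A3), and (3) is then evaluation.

#### 3.4.2. *An explicit estimator and its optimal rate*

Let $\mathcal M=(0,1)$, $\rho=W_1$ and $\alpha\ge1$. Generate $F_1$ by random splitting, as in a Pólya tree (Lavine, 1992). Each dyadic interval $I$ passes a fraction $(1+\varepsilon_I)/2$ of its mass to its left half, where $\varepsilon_I=|I|^\alpha\zeta_I$. The $\zeta_I$ are independent copies of a symmetric nondegenerate $\zeta$ with $|\zeta|\le1/2$. Let $F_0$ be independent of $F_1$, with a density that varies by at most $L|I|$ on each dyadic $I$. We regard this $\pi$ as fixed and known.

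Let $\mathcal C_L$ consist of the models satisfying (A1)–(A3) in which $R(1,m)=a(F,\omega;m)+V$ and, with $\lambda(F,\omega;u)=\mathbb E(V\mid U=u,F,\omega)$ in that arm:

- $|a|\le L$, $|\lambda_u|\le L$ and $\mathbb E(V^2\mid U,F,\omega)\le L^2$;
- $a$, $\lambda$ and $\lambda_u$ are $L$-Lipschitz in $F$, and $\lambda_u$ is $L$-Lipschitz in $u$.

The target is the average indirect effect $\theta=\mathbb E\int a\,d(F_1-F_0)$. Suppose each participant has $n$ trials per arm.

Divide $(0,1)$ into dyadic cells of length $\ell$, and put $\gamma=\ell^{2\alpha}\mathbb E\zeta^2$. For one participant and one cell $I$, define:

- $\hat Y_I$, the sum of the two half-cell means of the treated outcomes;
- $\hat\varepsilon_I$, the left-half treated count minus the right-half treated count, divided by their sum;
- $\hat W_I$, the value of $\hat F_1-\hat F_0$ at the left endpoint of $I$, where $\hat F_z$ is the empirical mediator distribution.

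Empty means and ratios are zero. Let $\hat\theta$ be the average over participants of

$$T=\sum_I\hat Y_I\left\{\frac{\hat F_1(I)-\hat F_0(I)}2+\frac{2\hat\varepsilon_I\hat W_I}{\gamma}\right\}. \tag{8}$$

The first term is the usual mediation formula, and the second removes the confounding bias.

THEOREM 6. *In this setting, if $n\ge N$ and $\ell\asymp N^{-1/(2\alpha+3)}$, then*

$$\sup_{\mathcal C_L}\mathbb E(\hat\theta-\theta)^2\le CN^{-2/(2\alpha+3)}.$$

*If $\mathbb EM(0)\ne\mathbb EM(1)$, then for every $n$, every estimator has maximal mean squared error over $\mathcal C_L$ at least $cN^{-2/(2\alpha+3)}$. The constants $c,C>0$ do not depend on $N$ or $n$.*

## 4. Application to correlated errors

Keep the linear outcome equation and Gaussian copula in (2), but leave the mediator distribution nonparametric. Let $A_i$ be the difference between the means of $F_{i,1}$ and $F_{i,0}$.

COROLLARY 1. *Assume (A1), (A2), (A4) and (2). Suppose that $\sigma_2$ is bounded, and that $B$, $C$, $\sigma_2$ and $\arcsin\delta$ are Lipschitz in $F$, uniformly in $\omega$. Then the joint law of $(A_i,B_i,C_i,\sigma_{2i},\delta_i)$ is identified.*

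These conditions imply (A3), and $(F,Q)$ determines the five parameters, so Theorem 2(a) applies.

Thus $\delta_i$ may be random and dependent on the path coefficients. Since $A_i$ is $W_1$-Lipschitz, $B_i$ and $C_i$ may also have unknown linear regressions on $A_i$, with residuals independent of $F_i$.

The corollary does not contain the Gaussian result of Zhao and Luo. By Proposition 1(c) and Theorem 2(b), exactly normal mediators need restrictions beyond (A1)–(A3), and their parametric assumptions supply some.

## 5. Discussion

Under (A1)–(A4), the multilevel design identifies mediator–outcome confounding without a parametric model for it. The source of the information is variation in the shape of the mediator distribution.

Two substantive assumptions remain. One is the monotone scalar disturbance in each equation. The other is (A3). Together with (A4), it rules out a causal response to the mediator's within-participant *percentile*, as might arise from adaptation. The proof of Theorem 2(b) shows that such a response can imitate confounding exactly.

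We identify the distribution of participants' effects, not the effect of a named participant. Theorem 6 shows that many participants may be needed. We have not studied finite-sample performance, serially dependent trials, or rates outside the additive submodel.

## A Theory and proof

We use a standard coupling fact. Suppose $S_1,S_2$ are random elements of standard Borel spaces, and $f_1(S_1)$ and $f_2(S_2)$ have the same law for Borel maps $f_1,f_2$ into a Polish space. Then $S_1,S_2$ can be coupled so that $f_1(S_1)=f_2(S_2)$ almost surely: draw the common value, and then draw from the two conditional laws.

### A.1 Identification of slopes

Let $\mathcal X$ be the product of $\{0,1\}$ and an open subset of $\mathbb R^k$, and let $\mathcal U$ be an open interval. Let $(\mathcal H,\rho)$ be a separable metric space of maps $h:\mathcal X\to\mathcal U^k$. Assume that:

- $h(x)$ is jointly continuous in $(h,x)$;
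- $\int_K|h-h'|\,dx\le C_K\rho(h,h')$ for compact $K$;
- (7) can be met in every nonempty open subset of $\mathcal H\times\mathcal X$, for every $j\le k$ and $\varepsilon>0$.

Let $h$ be random with full support in $\mathcal H$.

**Lemma A.1.** *For $s=1,2$, let $\omega_s$ be independent of $h$. Let $Q^s(h,\omega_s;x,u,e)$ be regular, with $\nabla_uQ^s$ bounded regular. Let $Y^s$ be a sequence of bounded regular functions of $(h,\omega_s)$. Put*

$$H^s(x,e)=Q^s\{x,h(x),e\},\qquad D^s(x,e)=\nabla_uQ^s\{x,h(x),e\}.$$

*If $(h,H^s,Y^s)$ has the same law for $s=1,2$, then so does $(h,H^s,Y^s,D^s)$.*

*Proof.* Replacing $Q^s$ by $\arctan Q^s$ preserves the hypotheses and transforms $(H^s,D^s)$ invertibly. So we may assume that $Q^s$ is bounded regular.

*Step 1: integration restores regularity.* Fix a countable family of continuous compactly supported functions $w(x,e)$ whose integrals determine any continuous function. Define

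$$A_w=\int wH\,dx\,de,\qquad B_{w,j}=\int wD_j\,dx\,de.$$

For $h$ near a given point and $x$ in a compact set, joint continuity keeps $h(x)$ in a compact subset of $\mathcal U^k$. On the support of $w$, replacing $h$ by a nearby $h'$ therefore changes $H$ and $D$ by at most $L\{\rho(h,h')+|h(x)-h'(x)|\}$. Integrating shows that $A_w$ and $B_{w,j}$ are bounded regular.

Let $\mathcal P_r$ be the set of monomials in the $A_w$, the components of $Y$ and the $B_{w,j}$ that have at most $r$ factors of the last kind. We prove by induction on $r$ that

$$\mathbb E\,\Pi^1(h,\omega_1)=\mathbb E\,\Pi^2(h,\omega_2)\quad\text{for every fixed }h\in\mathcal H\text{ and }\Pi\in\mathcal P_r. \tag{A.1}$$

For $r=0$, the hypothesis and independence give (A.1) for almost every $h$. Both sides are continuous and the support is full, so it holds for every $h$.

*Step 2: a function vanishing on the graph of $h$.* Assume (A.1) for $r$. Fix $\Pi\in\mathcal P_r$ and set

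$$\Delta(h,x,u,e)=\mathbb E\{\Pi^1Q^1(h,\omega_1;x,u,e)\}-\mathbb E\{\Pi^2Q^2(h,\omega_2;x,u,e)\}.$$

This function is locally Lipschitz in $h$, locally uniformly in its other arguments. By dominated convergence, $\nabla_u\Delta$ exists and is jointly continuous. Since $\Pi A_w\in\mathcal P_r$ for every $w$, Fubini's theorem gives

$$\Delta\{h,x,h(x),e\}=0\quad\text{for all }h,x,e. \tag{A.2}$$

*Step 3: its gradient vanishes there too.* Suppose that $\partial_{u_j}\Delta\ne0$ at some point $\{h^\circ,x^\circ,h^\circ(x^\circ),e\}$. Choose a small convex neighbourhood $\mathcal V$ of $h^\circ(x^\circ)$, and a small open $O\ni(h^\circ,x^\circ)$ on which $h(x)\in\mathcal V$. We can arrange that on $O\times\mathcal V$ the function $\Delta$ is $L$-Lipschitz in $h$, $|\nabla_u\Delta|\le L$, and $|\partial_{u_j}\Delta|\ge c>0$.

For $(h,x),(h',x)\in O$, (A.2) gives

$$|\Delta\{h,x,h(x),e\}-\Delta\{h,x,h'(x),e\}|=|\Delta\{h',x,h'(x),e\}-\Delta\{h,x,h'(x),e\}|\le L\rho(h,h').$$

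Applying the mean value theorem to the left side yields

$$c\,|h_j(x)-h_j'(x)|\le L\Big\{\rho(h,h')+\sum_{l\ne j}|h_l(x)-h'_l(x)|\Big\}.$$

This contradicts (7) with $\varepsilon=c/L$. Hence $\nabla_u\Delta\{h,x,h(x),e\}=0$ everywhere. Integrating against $w$ gives (A.1) for $\Pi B_{w,j}$, which completes the induction.

For fixed $h$, each variable in these monomials is bounded, so their mixed moments determine their joint law. The variables determine $(H,Y,D)$, and the lemma follows. □

### A.2 Proof of Theorem 2

By (4), convergence in $\rho$ implies local $L^1$ convergence. For distribution functions with a continuous limit, this implies uniform convergence. Thus $F_z(m)$ is jointly continuous in $(F,m)$.

*Part (a).* Apply Lemma A.1 with $k=1$, $h(z,m)=F_z(m)$ and no $Y$. Condition (7) is then (A4). By (A3), $Q$ is regular and $Q_u=g_vb_u$ is bounded regular. So the two models have the same law of $(F,H,D)$. Couple their functions $(F,g,b)$ and $(F,\tilde g,\tilde b)$ so that $(F,H,D)$ agrees almost surely.

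Fix such a realization and an arm $z$, and suppress $z$. Each $u\in(0,1)$ equals $F(m)$ for some $m$, and at that $m$,

$$\frac{b_u(u,e)}{b_e(u,e)}=\frac{D(m,e)}{\partial_eH(m,e)}=\frac{\tilde b_u(u,e)}{\tilde b_e(u,e)}. \tag{A.3}$$

Given $(u_0,e_0)$, define $e(u)$ by $b\{u,e(u)\}=b(u_0,e_0)$. By (A2) and the implicit function theorem, it exists on all of $(0,1)$ and has derivative $-b_u/b_e$. By (A.3), $\tilde b\{u,e(u)\}$ has derivative zero. So $Q(m,\cdot,\cdot)$ and $\tilde Q(m,\cdot,\cdot)$ are both constant along this curve. Following it to $u=F(m)$ gives, for every $m$,

$$Q(m,u_0,e_0)=H\{m,e(F(m))\}=\tilde Q(m,u_0,e_0).$$

Thus $Q=\tilde Q$ almost surely under the coupling.

*Part (b).* Let (5) hold for $z,O,I,L$. Choose $F^\circ\in O$, points $m_-<m_+$ in $I$, and a nondegenerate compact interval $J\subset(F_z^\circ(m_-),F_z^\circ(m_+))$. Choose $r>0$ so that the ball of radius $2r$ about $F^\circ$ lies in $O$, and so that $J\subset(F_z(m_-),F_z(m_+))$ throughout that ball. Take a smooth nonzero $\beta\ge0$ supported in $J$, and put

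$$\eta(F,u)=\{r-\rho(F,F^\circ)\}_+\,\beta(u),\qquad\eta^*(F,m)=\eta\{F,F_z(m)\}.$$

On the ball, $\eta^*$ vanishes for $m\notin[m_-,m_+]$. For the remaining $m$, it is uniformly Lipschitz in $F$ by (5). It also vanishes when $\rho(F,F^\circ)>r$. Hence $\eta^*$ is bounded regular.

Leave the other arm unchanged, and in arm $z$ set

$$\tilde b=b+\eta(F,u),\qquad\tilde g(z,m,v)=g\{z,m,v-\eta^*(F,m)\}.$$

The new model satisfies (A1)–(A3). On a trial with $Z=z$ we have $U=F_z(M)$, so the two shifts cancel and the data are unchanged. But $\eta^*(F,m_-)=0$, so

$$\tilde R(z,m_-)=g\{z,m_-,b(z,U,E)+\eta(F,U)\}\ge R(z,m_-).$$

The inequality is strict with positive probability, so the two population laws differ. □

### A.3 Proof of Proposition 1

(a) Consider the points $(1-\varepsilon)F^\circ+\varepsilon\tilde F$, with $F^\circ$ in its own support and $\tilde F\in\mathcal A$. They form a dense subset of $\mathcal F$. Take one in $O$ and alter $\tilde F_z$ only on a subinterval of $I$ of length $\ell$. For small $\ell$, the new point $F'$ lies in $O$ and $0<W_1(F,F')\le\ell\sup_I|F_z-F_z'|$. So (5) fails for every $L$.

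(b) Approximating a narrow spike at $m\in I$ gives an element $d$ of the span with $|d_z(m)|>L\|d\|_1$. Since $\mathcal F-\mathcal F$ is convex and symmetric, $d$ is a multiple of some $F'-F''$ with $F',F''\in\mathcal F$. For $F\in O$ and small $t>0$, the points $(1-t)F+tF'$ and $(1-t)F+tF''$ lie in $O$ and violate (5).

(c) The distance between $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$ is $\mathbb E|\mu-\mu'+(\sigma-\sigma')E|$, which is a norm of $(\mu-\mu',\sigma-\sigma')$. The function $\Phi\{(m-\mu)/\sigma\}$ is locally Lipschitz in that norm. □

### A.4 Proof of Theorem 3

Take $\mathcal M=(0,1)$, $F_0^\circ(m)=m$, $F_1^\circ(m)=m^2$ and an even integer $K>n$. Choose disjoint closed intervals $J_1,\dots,J_K$ in $(1/4,1/2)$. Let $\beta_l$ be smooth and nondecreasing, equal to $0$ to the left of $J_l$ and $1$ to its right. Let $\varepsilon>0$ be smaller than all gaps between the intervals and than their distance from $1/2$. Generate $F$ as in Proposition 1(a), so that $|F_z-F_z^\circ|\le\varepsilon$.

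Independently of $F$, draw $\tau$ uniformly from $\{-1,1\}^K$, subject to $\prod_l\tau_l=1$ in one model and $\prod_l\tau_l=-1$ in the other. With $S=\sum_l\tau_l\beta_l$, set

$$b=S(u)+e,\qquad g=\exp[v-S\{F_z^\circ(m)\}].$$

Both models satisfy (A1)–(A4), and

$$\log R=E+\sum_l\tau_l\,[\beta_l(U)-\beta_l\{F_Z^\circ(M)\}].$$

Since $|U-F_Z^\circ(M)|\le\varepsilon$, at most one summand is nonzero. Given $F$ and the trial-level variables, $n$ trials therefore involve at most $n$ of the signs. In both models, any $n$ signs are independent and uniform. So the joint laws agree.

Put $t_l=\beta_l(U)-\beta_l\{M(0)^2\}$. The law of $\tau$ has density $1\pm\prod_l\tau_l$ relative to the uniform law, so

$$\mathbb ER(1,M(0))=e^{1/2}\,\mathbb E\Big(\prod_l\cosh t_l\pm\prod_l\sinh t_l\Big).$$

No two $t_l$ have opposite signs and $K$ is even, so the last product is nonnegative. It is positive when $M(0)$ is near $1/2$, where every $t_l=1$. Thus the models disagree on $\mathbb ER(1,M(0))$, while they agree on the observable $\mathbb ER(1,M(1))$. □

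### A.5 Proof of Theorem 4

A participant's distribution determines the conditional quantile functions

$$H_l(x,e)=g_l[x,b_l\{h^{(l-1)}(x),e\}],\qquad x=(z,x_1,\dots,x_{l-1}).$$

Consider two models with the same observed law. We show by induction that they give the same law to

$$S_k=(h^{(k)},b_1,\dots,b_k,H_{k+1},\dots,H_p).$$

This holds for $k=1$, because the normalization gives $b_1(e)=e$ and $g_1=H_1$.

Suppose it holds for some $k<p$. The supports $\mathcal H_k$ then coincide. Apply Lemma A.1 with $h=h^{(k)}$ and $Q=g_{k+1}\{x,b_{k+1}(u,e)\}$, so that $H=H_{k+1}$. Let $Y$ list the values of $b_1,\dots,b_k$ at rational points, together with the integrals $\int w\arctan H_l$ for $l>k+1$ and $w$ in countable determining families.

By (A3′), replacing $h$ by a nearby $h'$ changes $H_l$ on a compact set by at most $L\{\rho_k(h,h')+|h(x)-h'(x)|\}$. As in Step 1 of the lemma, the components of $Y$ are therefore bounded regular. We may thus couple the models so that $(S_k,D)$ agrees almost surely.

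For each $z$, the triangular map $h^{(k)}(z,\cdot)$ is onto $\mathbb R^k$. As in (A.3), the ratio $\nabla_ub_{k+1}/\partial_eb_{k+1}$ therefore agrees everywhere in the two models. Each level set of $b_{k+1}$ is a continuously differentiable graph over $\mathbb R^k$, along which $\tilde b_{k+1}$ has zero gradient. Hence $\tilde b_{k+1}=\varphi\circ b_{k+1}$ for an increasing homeomorphism $\varphi$.

The functions $b_1,\dots,b_k$ agree, so $V_{k+1}$ and $\varphi(V_{k+1})$ are both standard normal. Thus $\varphi$ is the identity. Now $H_{k+1}$, $h^{(k)}$ and $b_{k+1}$ determine $g_{k+1}$, so $S_{k+1}$ agrees almost surely. Finally, $S_p$ determines all the structural functions. □

### A.6 Proof of Theorem 5

For fixed $(Z,U,E)$, the observation in (1) is continuous in $(F,\omega)$. So is $(F,Q)$. Hence $\mathcal L(\pi,\nu)$ and the law of $(F,Q)$ are continuous on the weakly compact set of pairs $(\pi,\nu)$.

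By weak convergence of empirical measures and bounded convergence, the expected Prokhorov distance between $\hat P_i$ and $P_i$ tends to zero as $n\to\infty$. The empirical law of the $P_i$ converges to $\mathcal L(\pi,\nu)$ as $N\to\infty$. So $\hat{\mathcal L}\to\mathcal L(\pi,\nu)$ in probability, and by minimality so does $\mathcal L(\hat\pi,\hat\nu)$.

Any pair with the true observed law has the true $\pi$. By Theorem 2(a), it also has the true law of $(F,Q)$. Compactness and continuity now give the claim. □

### A.7 Proof of Theorem 6

The density of $F_1$ is a product of factors $1\pm\varepsilon_I$. It is bounded above and below by positive constants. Since $\alpha\ge1$, it varies by $O(\ell)$ on each cell. The constants below are uniform over $\mathcal C_L$.

*Bias.* The treated regression curve is $r=a+\lambda\circ F_1$. Integration by parts gives

$$\theta=\mathbb E\int r\,d(F_1-F_0)+\mathbb E\int\lambda_u(F_1)(F_1-F_0)\,dF_1. \tag{A.4}$$

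Let $T^\circ$ be (8) with the participant's true quantities in place of their estimates. The value $Y_I/2$ averages the bounded function $r$ against a density $\{1+O(\ell)\}/\ell$ on $I$. Both mediator densities vary by $O(\ell)$ on $I$. So the first part of $T^\circ$ equals $\int r\,d(F_1-F_0)+O(\ell)$.

Write $p_I=F_1(I)$, and let $u_I$ be the value of $F_1$ at the left endpoint of $I$. Let $F^I$ be $F$ with $\varepsilon_I$ replaced by $-\varepsilon_I$. This flip preserves the law of $(F,\omega)$. It leaves unchanged $F_1$ outside $I$, every $W_J$, and the conditional distribution in each half of $I$. Moreover, $W_1(F,F^I)\le\ell p_I|\varepsilon_I|$.

The contribution of $\lambda$ to $Y_I$ is

$$\int_0^1\Big[\lambda\Big\{u_I+\frac{tp_I(1+\varepsilon_I)}2\Big\}+\lambda\Big\{u_I+p_I-\frac{tp_I(1-\varepsilon_I)}2\Big\}\Big]dt.$$

With the function $\lambda$ held fixed, its derivative in $\varepsilon_I$ is $p_I\lambda_u(u_I)/2+O(\ell^2)$. The flip changes the functions $a$ and $\lambda$ themselves by $O(\ell^2|\varepsilon_I|)$. Consequently, for $J\ne I$,

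$$\begin{aligned}Y_I(F)-Y_I(F^I)&=p_I\varepsilon_I\lambda_u(u_I)+O(\ell^2|\varepsilon_I|),\\ Y_J(F)-Y_J(F^I)&=O(\ell^2|\varepsilon_I|).\end{aligned} \tag{A.5}$$

By symmetry,

$$2\mathbb E(\varepsilon_IW_IY_I)=\mathbb E\{\varepsilon_I^2W_Ip_I\lambda_u(u_I)\}+O(\gamma\ell^2)=\gamma\,\mathbb E\{W_Ip_I\lambda_u(u_I)\}+O(\gamma\ell^2).$$

For the last equality, redraw $\varepsilon_I$ independently inside $\lambda_u$. This changes $\lambda_u$ by $O(\ell^2)$, and $(W_I,p_I,u_I)$ does not involve $\varepsilon_I$.

Summing over cells gives a Riemann sum for the second term in (A.4). Its error is $O(\ell)$, because $\lambda_u$ is Lipschitz and $F_1-F_0$ has total variation at most $2$. Hence $\mathbb ET^\circ=\theta+O(\ell)$.

*Variance.* The first part of $T^\circ$ is bounded, and so is $X_I=W_IY_I$. For $I\ne J$, flipping $\varepsilon_I$ and using (A.5) gives $|\mathbb E(\varepsilon_I\varepsilon_JX_IX_J)|\le C\ell^{1+3\alpha}$. Therefore

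$$\mathbb E(T^\circ)^2\le C+C\gamma^{-2}(\ell^{-1}\gamma+\ell^{-2}\ell^{1+3\alpha})\le C/(\ell\gamma).$$

*Sampling within a participant.* Condition on $(F,\omega)$. Let $\mathcal G$ record the cell counts in both arms, and let $n_I$ be the treated count in $I$. Let $\mathcal E$ be the event that some half-cell has no treated trial. Since $n\ell\ge c\ell^{-2\alpha-2}$, the probability $\mathbb P(\mathcal E)\le(2/\ell)e^{-cn\ell}$ is $O(\ell^k)$ for every $k$.

Given the half-cell counts, $\hat Y_I$ has bounded second moment, and outside $\mathcal E$ it has mean $Y_I$. Given $\mathcal G$ with $n_I>0$, $\hat\varepsilon_I$ has mean $\varepsilon_I$ and variance at most $1/n_I$. It follows that

$$\mathbb E(T\mid\mathcal G)=T^*+O\{\mathbb P(\mathcal E\mid\mathcal G)/(\ell\gamma)\},$$

where $T^*$ is (8) with $Y_I,\varepsilon_I$ replacing $\hat Y_I,\hat\varepsilon_I$. The variable $T^*$ has mean $T^\circ$. Its variance is at most $C+C\ell^{2\alpha}/(\gamma^2\ell^2n)\le C/(\ell\gamma)$.

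Given $\mathcal G$, the summands of $T$ are independent, so

$$\operatorname{Var}(T\mid\mathcal G)\le C+C\gamma^{-2}\sum_I\{\varepsilon_I^2+1/\max(n_I,1)\}.$$

The binomial bound $\mathbb E\{1/\max(n_I,1)\}\le2/(np_I)\le C\gamma$ shows that this has expectation at most $C/(\ell\gamma)$. Combining the three steps,

$$\mathbb E(\hat\theta-\theta)^2\le C\{\ell^2+1/(N\ell^{1+2\alpha})\},$$

which proves the upper bound.

*Lower bound.* Let $\ell$ now be a dyadic length to be chosen. For continuous $f$, let $\mathcal Sf$ be continuous, linear on each cell, equal to $f$ at $0$ and $1$, and equal to $\int_0^1f(x+t\ell)(4-6t)\,dt$ at each interior node $x$. The linear operator $\mathcal S$ fixes continuous functions that are linear on each cell. Also,

$$\|\mathcal Sf\|_\infty\le4\|f\|_\infty,\qquad\|\mathcal SF_1-\mathcal SF_1'\|_\infty\le4W_1(F,F')/\ell.$$

Let $\Lambda_I$ be the tent function of height one on the dyadic interval $I$. Then $F_1(m)=m+\sum_I(p_I\varepsilon_I/2)\Lambda_I(m)$, so $F_1$ is within $C\ell^{1+\alpha}$ of its linear interpolant at the nodes. Hence $d=F_1-\mathcal SF_1$ satisfies $\|d\|_\infty\le C\ell^{1+\alpha}$. For $|I|\le\ell$, its tent coefficients equal those of $F_1$. Therefore

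$$d=\sum_Id_I\Lambda_I,\qquad|d_I|\le C\min(|I|,\ell)^{1+\alpha}.$$

Let the $\eta_I$ be independent of one another and of $F$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define

$$\xi=\sum_I\kappa_I\eta_I\Lambda_I,\qquad\kappa_I=\kappa\min(|I|/\ell,\ \ell/|I|)^{1/4}.$$

The series converges uniformly, and $\|\xi\|_\infty\le C\kappa$. For $\tau\in\{0,\kappa\ell\}$, let the treated arm have

$$a=\xi-\tau\mathcal SF_1,\qquad V=\tau U+\kappa E,$$

and let the control outcome be $E$. For a small constant $\kappa$, both models belong to $\mathcal C_L$.

The treated outcome is $R=(\xi+\tau d)(M)+\kappa E$. So for every $n$, the data are a randomization of $(F,\xi+\tau d)$ that does not depend on $\tau$. Shifting $\eta_I$ by $t$ moves its law by at most $Ct^2$ in squared Hellinger distance. Condition on $F$ and use subadditivity over product measures. The squared Hellinger distance between the two experiments is then at most

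$$CN\,\mathbb E\sum_I(\kappa\ell\,d_I/\kappa_I)^2\le CN\ell^{3+2\alpha},$$

because the contributions of the dyadic levels decrease geometrically on both sides of $|I|=\ell$. Take $\ell$ to be within a factor of two of a sufficiently small multiple of $N^{-1/(2\alpha+3)}$. The total variation distance is then at most $1/2$.

At $\tau=0$ we have $\theta=0$. Since $\mathbb EF_1(m)=m$ and $F_0$ is independent of $F_1$, the other model has

$$\theta=-\kappa\ell\,\{\tfrac12-\mathbb EM(0)+O(\ell^{1+\alpha})\}.$$

As $\mathbb EM(0)\ne\mathbb EM(1)=1/2$, the two values differ by at least $c\ell$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives maximal mean squared error at least $c'\ell^2$. □
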